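# Order-Optimal Probabilistic Tubes in Arbitrary Norms via the Gaussian Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a continuous-time nonlinear stochastic system can move from its noise-free trajectory, which determines the margin needed to certify safety. The probabilistic tube of Liu, Jafarpour and Chen bounds this deviation when the Euclidean matrix measure of the drift is bounded. We extend their theorem to every norm on $\mathbb R^n$, for state-dependent noise whose covariance is bounded by a positive definite matrix. A bound on the matrix measure alone yields a high-probability tube if and only if the norm is 2-uniformly smooth. In that case the Euclidean formula holds with an explicit effective dimension in place of $n$. For an arbitrary norm, we assume that the difference quotient defining the matrix measure is bounded at a step $h>0$. The radius is then that of a one-dimensional tube plus a deterministic term, governed by a Gaussian modulus of smoothness. For failure probabilities at most $1/4$ and steps at most half the effective horizon, the largest radius is optimal over the class up to a universal constant. For norms with corners, such as $\ell_1$ and $\ell_\infty$, the tube also has the exact leading constant as $h\to0$.

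## I. Introduction

A system that operates near people or obstacles must be shown to stay in a safe region before it is deployed. Under unbounded random disturbances, such a guarantee can usually be given only with high probability. Dynamic programming [1] and barrier certificates [2] provide guarantees of this kind, but both become expensive as the state dimension grows.

Set erosion [3] avoids this cost. One bounds the distance between the stochastic and noise-free trajectories, shrinks the safe set by that amount, and verifies the noise-free system. Liu, Jafarpour and Chen [4] obtained such a bound for whole trajectories and called it a *probabilistic tube* (PT). Their proof uses the averaged moment generating function (AMGF) of [5], [6]. Later work covers time-varying weighted Euclidean norms [7] and multiplicative noise in discrete time [8]. An earlier comparison with the Ornstein–Uhlenbeck process [9] covers constant isotropic noise. All of these results rest on Euclidean geometry. Many network models, however, contract naturally in $\ell_1$ or $\ell_\infty$ [10], [11], and their safety constraints are often imposed node by node.

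Two lines of work address other norms. In 2-smooth spaces, maximal inequalities are known for martingales [12] and for stochastic convolutions with linear contraction semigroups [13]. In discrete time, stochastic approximation has been analyzed under contraction in a general norm through Moreau envelopes [14], Gaussian complexities [15] and norm comparison [16]. It is also known that a nonsmooth map can turn centered noise into bias, as in Q-learning [17], [18]. To our knowledge, these works do not determine the optimal tube for a given norm, or the norms for which the theorem of [4] remains true.

In this paper we answer both questions using one scalar function, the *Gaussian modulus of smoothness*. We assume a bound on the noise covariance and a bound on either the matrix measure or its difference quotient at a step $h>0$.

- Theorem 1 gives a PT for every norm when $h>0$, and for every 2-uniformly smooth norm under the matrix measure bound alone. For the Euclidean norm and an isotropic covariance bound it equals [4, Theorem 2]. For an anisotropic bound it replaces $n$ by essentially the effective rank.
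- Theorem 2 adapts the PT to contractive systems. It is strictly smaller than [4, Theorem 3] even in the Euclidean isotropic case.
- Theorem 3 shows that the largest radius is optimal up to a constant independent of the norm, the dimension and all other parameters. It requires failure probability at most $1/4$ and $h$ at most half the effective horizon. As a consequence, 2-uniform smoothness is necessary when only the matrix measure is bounded.
- Theorem 4 gives the exact leading term as $h\to0$ for every norm with a corner.

The main tool is a Gaussian average of the norm for which the drift and diffusion terms combine into an exact identity.

Section II formulates the problem and Section III reviews the Euclidean result. Sections IV and V construct the tubes, and Section VI proves the lower bounds. Sections VII and VIII contain applications and examples.

*Notations.* Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, and also the matrix norm it induces. Its dual is $\|\cdot\|_*$, and $\|\cdot\|_p$ is the $\ell_p$ norm. For a unit vector $z$, let
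$$F(z)=\{\ell:\|\ell\|_*\le1,\ \langle\ell,z\rangle=1\}.$$
The norm has a *corner* if some $F(z)$ contains more than one point. It is *2-uniformly smooth* if, for some $C$, $\|z+y\|+\|z-y\|\le2+C\|y\|^2$ for all unit $z$ and all $y$. We write $c^\pm=\max(\pm c,0)$. Quotients such as $(e^{ct}-1)/c$ are defined by continuity at $c=0$. The symbol $\asymp$ means equality up to universal positive factors.

## II. Safety Verification in a General Norm

### A. Nonlinear Stochastic Dynamics

Consider the system and its noise-free version
$$
dX_t=f(X_t,d_t,t)\,dt+g_t(X_t)\,dW_t,\qquad \dot x_t=f(x_t,d_t,t).\tag{1}
$$
Here $X_t\in\mathbb R^n$, $d_t\in\mathcal D$ is a deterministic input, and $W$ is a Wiener process of any finite dimension. The drift is $C^1$ in $x$. As in [4], $f$ and $g$ are Lipschitz in $x$ and of linear growth, uniformly in $(d,t)$. The two trajectories are *associated* if they share the initial state and the input.

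**Definition 1 (Matrix measure at step $h$).** For a matrix $A$ and $h>0$, set
$$
\mu_h(A)=\frac{\|I+hA\|-1}{h},\qquad \mu_0(A)=\lim_{h\downarrow0}\mu_h(A).
$$

Thus $\mu_0$ is the usual matrix measure. By convexity, $\mu_h$ is nondecreasing in $h$. Moreover,
$$
\mu_h(A)\le\mu_0(A)+2h\|A\|^2\qquad\text{if }h\|A\|\le1.\tag{2}
$$
This follows from $\|I+hA\|\le\|e^{hA}\|+h^2\|A\|^2$, the standard bound $\|e^{hA}\|\le e^{h\mu_0(A)}$, and $|\mu_0(A)|\le\|A\|$. For $\ell_1$ and $\ell_\infty$, the column-sum and row-sum formulas give $\mu_h(A)=\mu_0(A)$ whenever $hA_{ii}\ge-1$ for all $i$ (cf. [11]).

**Assumption 1.** There are $c\in\mathbb R$, $h\ge0$ and $\Sigma\succ0$ such that, for all $x,d,t$,
$$
\mu_h(D_xf(x,d,t))\le c,\qquad g_t(x)g_t(x)^\top\preceq\Sigma .
$$

The assumption in [4] is the case of the Euclidean norm with $h=0$ and $\Sigma=\sigma^2I$. A positive $h$ is a step at which the Euler map is $(1+hc)$-Lipschitz, so $1/h$ measures stiffness. We write $\mathfrak S_h$ for the class of systems satisfying Assumption 1 with the given norm, $c$ and $\Sigma$. The largest of these classes is $\mathfrak S_0$.

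Let $G\sim\mathcal N(0,\Sigma)$, and define
$$
\sigma^2=\max_{\|\ell\|_*\le1}\ell^\top\Sigma\ell=\max_{\|w\|_2\le1}\|\Sigma^{1/2}w\|^2,\qquad \gamma=\mathbb E\|G\|.
$$

### B. Probabilistic Tubes and Safety

**Definition 2 (Probabilistic tube [4]).** Given $T>0$ and $\delta\in(0,1)$, a curve $r_{\delta,t}$ is a PT for $\mathfrak S_h$ if, for every system in the class and all associated trajectories,
$$
\mathbb P\big(\|X_t-x_t\|\le r_{\delta,t},\ \forall t\le T\big)\ge1-\delta .
$$

If the closed ball of radius $r_{\delta,t}$ about $x_t$ lies in a safe set $\mathcal C$ for all $t\le T$, then $X$ stays in $\mathcal C$ with probability at least $1-\delta$. This is set erosion, and it works in any norm.

**Problem 1.** For a given norm, decide whether $\mathfrak S_h$ has a bounded PT, and if so find the smallest possible radius.

## III. The Euclidean Tube and Its Limitation

For $\varepsilon\in(0,1)$, put $\varepsilon_1=\varepsilon^{-2}\log\frac1{1-\varepsilon^2}$ and $\varepsilon_2=2\varepsilon^{-2}$.

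**Proposition 1 ([4, Theorems 2 and 3]).** For the Euclidean norm and $\Sigma=\sigma^2I$, a PT for $\mathfrak S_0$ is
$$
e^{ct}\sigma\sqrt{\frac{1-e^{-2cT}}{2c}\Big(\varepsilon_1n+\varepsilon_2\log\frac1\delta\Big)}.\tag{3}
$$
If $c<0$ and $0<\Delta<T$, another is
$$
\frac{\sigma\big(\sqrt{1-e^{2ct}}+\sqrt{e^{-2c\Delta}-1}\big)}{\sqrt{-2c}}\sqrt{\varepsilon_1n+\varepsilon_2\log\frac{2T}{\delta\Delta}}.\tag{4}
$$

One might expect to pass to another norm by replacing $\sigma\sqrt n$ with $\gamma$. The following system shows why this fails:
$$
dX_t^{i}=\frac1h\big(\max(X_t^{1},X_t^{2})-X_t^{i}\big)\,dt+dW_t^{i},\qquad i=1,2,\quad X_0=0.\tag{5}
$$
Its Euler map at step $h$ is nonexpansive in $\ell_\infty$, and $x_t\equiv0$. The difference $X^1-X^2$ is an Ornstein–Uhlenbeck process with stationary variance $h$. The average of the two coordinates has drift $|X^1-X^2|/(2h)$, so it grows at the asymptotic rate $1/\sqrt{2\pi h}$.

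The deviation is therefore linear in $t$ and unbounded as $h\to0$. A general theorem has to account for the local shape of the unit sphere.

## IV. Probabilistic Tube in an Arbitrary Norm

### A. Gaussian Modulus of Smoothness

The classical modulus of smoothness [19] maximizes over perturbations of a unit vector. We average over the noise instead.

**Definition 3.** The *Gaussian modulus of smoothness* is
$$
\rho(\tau)=\max_{\|z\|=1}\mathbb E\|z+\tau G\|-1,\qquad\tau\ge0.
$$
The *effective dimension* $\nu\in[1,\infty]$ and the *corner width* $\kappa$ are
$$
\nu=1+\limsup_{\tau\downarrow0}\frac{2\rho(\tau)}{\sigma^2\tau^2},\qquad \kappa=\lim_{\tau\downarrow0}\frac{\rho(\tau)}{\tau}.
$$

We also write
$$
H_\theta(x)=\mathbb E\|x+\sqrt\theta\,G\|,\qquad \omega(R,\theta)=R\,\rho(\sqrt\theta/R),\qquad\omega(0,\theta)=\gamma\sqrt\theta .
$$
The following properties are proved in Appendix A.

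**Lemma 1.**

1. $\rho$ is a convex increasing bijection of $[0,\infty)$, with $\rho(\tau)\le\gamma\tau$. The function $\omega(R,\theta)$ is nonincreasing in $R$.
2. For all $x$ and $R\ge0$, $\ \|x\|\le H_\theta(x)\le\max(\|x\|,R)+\omega(R,\theta)$.
3. $\nu<\infty$ if and only if the norm is 2-uniformly smooth. If the norm is $C^2$ away from $0$, then $(\nu-1)\sigma^2=\max_{\|z\|=1}\operatorname{tr}(\Sigma\nabla^2\|z\|)$.
4. $\kappa=\max_{\|z\|=1}\mathbb E\max_{\ell\in F(z)}\langle\ell,G\rangle$. In particular, $\kappa>0$ if and only if the norm has a corner.

### B. Energy Function

For $h,s>0$, put $\theta(u)=u+u^2/(2h)$ and define
$$
V(x)=\frac{h+s}{s}\int_0^s\frac{h}{(h+u)^2}\,H_{\theta(u)}(x)\,du.\tag{6}
$$
The weights integrate to one. After a change of variable, (6) is a truncated time integral of the Ornstein–Uhlenbeck semigroup applied to the norm. Integrals of this semigroup are standard in Stein's method [20].

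**Lemma 2.** The function $V$ is convex and $C^2$, with $\|\nabla V\|_*\le1$ and $\|x\|\le V(x)\le H_{\theta(s)}(x)$. If $\mu_h(A)\le c$ and $gg^\top\preceq\Sigma$, then
$$
\langle\nabla V(x),Ax\rangle+\tfrac12\operatorname{tr}\big(gg^\top\nabla^2V(x)\big)\le c\|x\|+\frac{\omega(\|x\|,\theta(s))}{s}.\tag{7}
$$

*Proof.* For $\theta>0$, $H_\theta$ is smooth, convex and 1-Lipschitz for $\|\cdot\|$. It is nondecreasing in $\theta$ by Jensen's inequality. Gaussian integration by parts bounds its Hessian by a constant times $\theta^{-1/2}$. Since $\theta(u)\ge u$, we may differentiate (6) twice under the integral. This proves the first sentence.

The heat equation and the homogeneity $H_{a^2\theta}(ax)=aH_\theta(x)$ give
$$
\tfrac12\operatorname{tr}(\Sigma\nabla^2H_\theta)=\partial_\theta H_\theta,\qquad \langle x,\nabla H_\theta\rangle=H_\theta-2\theta\,\partial_\theta H_\theta .
$$
Let $\mathcal L=\frac12\operatorname{tr}(\Sigma\nabla^2)-\frac1h\langle x,\nabla\rangle$. Then $\mathcal LH_\theta=(1+2\theta/h)\partial_\theta H_\theta-H_\theta/h$. We have $\theta'(u)=1+u/h$ and $1+2\theta(u)/h=(1+u/h)^2$, so
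$$
\mathcal LH_{\theta(u)}=\frac{(h+u)^2}{h}\,\frac{d}{du}\left[\frac{H_{\theta(u)}}{h+u}\right].
$$
Integrating against the weights in (6) yields the identity
$$
\tfrac12\operatorname{tr}(\Sigma\nabla^2V(x))+\frac{\|x\|-\langle x,\nabla V(x)\rangle}{h}=\frac{H_{\theta(s)}(x)-\|x\|}{s}.\tag{8}
$$

Convexity gives $\operatorname{tr}(gg^\top\nabla^2V)\le\operatorname{tr}(\Sigma\nabla^2V)$. Since $\|\nabla V\|_*\le1$ and $\|x+hAx\|\le(1+hc)\|x\|$,
$$
\langle\nabla V,Ax\rangle=\frac{\langle\nabla V,x+hAx\rangle-\langle\nabla V,x\rangle}{h}\le c\|x\|+\frac{\|x\|-\langle x,\nabla V\rangle}{h}.
$$
Adding these bounds and using (8) and Lemma 1(2) proves (7). ∎

Lemma 2 reduces the problem to a scalar process. For that process we adapt the AMGF argument of [4]; the proof is in Appendix B.

**Lemma 3.** Let $k\ge1$ be an integer. Suppose $dU_t=\alpha_t\,dt+dM_t$ with $U_0\le0$, where $M$ is a continuous local martingale and $d\langle M\rangle_t\le\sigma^2dt$. Suppose also that
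$$
\alpha_t\le cU_t+\frac{(k-1)\sigma^2}{2U_t}\qquad\text{whenever }U_t>0.
$$
Then, with probability at least $1-\delta$, $U_t$ is bounded on $[0,T]$ by (3) with $n$ replaced by $k$.

### C. The Probabilistic Tube

**Theorem 1.** Let Assumption 1 hold. Choose $k$ and $b_t$ in either of the following ways.

(i) If $\nu<\infty$, take $k=\lceil\nu\rceil$ and $b_t=0$. Here $h=0$ is allowed.

(ii) If $h>0$, take $k=1$. For any $R\ge0$ and $s>0$, put $\bar\omega=\omega\big(R,\,s+\frac{s^2}{2h}\big)$ and
$$
b_t=e^{c^+t}(R+\bar\omega)+\frac{\bar\omega}{s}\cdot\frac{e^{ct}-1}{c}.\tag{9}
$$

Then, for all $T>0$ and $\delta,\varepsilon\in(0,1)$, a PT for $\mathfrak S_h$ is
$$
r_{\delta,t}=b_t+e^{ct}\sigma\sqrt{\frac{1-e^{-2cT}}{2c}\Big(\varepsilon_1k+\varepsilon_2\log\frac1\delta\Big)}.\tag{10}
$$

*Proof.* We treat a positive step first, and then obtain (i) as a limit.

*1) Positive step.* Fix $h,s>0$ and $R\ge0$, and put $\bar\omega=\omega(R,\theta(s))$. Suppose that $\beta\ge0$ and an integer $k\ge1$ satisfy
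$$
\frac{\omega(r,\theta(s))}{s}\le\beta+\frac{(k-1)\sigma^2}{2r}\qquad\text{for all }r>R.\tag{11}
$$
We claim that (10) is a PT with $b_t=e^{c^+t}(R+\bar\omega)+\beta(e^{ct}-1)/c$.

The deviation $S_t=X_t-x_t$ satisfies $dS_t=A_tS_t\,dt+g_t(X_t)\,dW_t$, where
$$
A_t=\int_0^1D_xf(x_t+uS_t,d_t,t)\,du .
$$
By convexity of $\mu_h$, we have $\mu_h(A_t)\le c$.

Set $U_t=V(S_t)-b_t$. Lemmas 1(2) and 2 give $U_0\le0$. The martingale part of $U$ has quadratic variation rate at most $\nabla V^\top\Sigma\nabla V\le\sigma^2$.

Suppose $U_t>0$. Then $V(S_t)>R+\bar\omega$, so the same two lemmas give
$$
\|S_t\|>R,\qquad U_t\le V(S_t)-\bar\omega\le\|S_t\|\le V(S_t).\tag{12}
$$
By Itô's formula, (7), (11) and (12), the drift of $U$ is at most
$$
c\|S_t\|+\beta-\dot b_t+\frac{(k-1)\sigma^2}{2U_t}.
$$
If $c\ge0$, then $\dot b_t=cb_t+\beta$, and the first three terms sum to at most $cU_t$. If $c<0$, then $\dot b_t=c(b_t-R-\bar\omega)+\beta$, and they sum to at most
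$$
c\big(V(S_t)-\bar\omega\big)-c(b_t-R-\bar\omega)=cU_t+cR\le cU_t .
$$
Lemma 3 therefore applies. Since $\|S_t\|\le b_t+U_t$, the claim follows.

By Lemma 1(1), condition (11) holds with $k=1$ and $\beta=\bar\omega/s$. This proves (ii).

*2) Finite effective dimension.* Fix a system in $\mathfrak S_0$ and $\eta>0$. Its Jacobian is bounded, so (2) provides $h'>0$ with $\mu_{h'}(D_xf)\le c+\eta$. We apply the claim with step $h'$, rate $c+\eta$, $k=\lceil\nu\rceil$ and $R=\beta=\eta$.

To verify (11), let $r>\eta$ and $\tau=\sqrt{\theta(s)}/r$. Then
$$
\frac{\omega(r,\theta(s))}{s}=\frac1r\cdot\frac{\theta(s)}{s}\cdot\frac{\rho(\tau)}{\tau^2}.
$$
As $s\downarrow0$, we have $\theta(s)/s\to1$, and $\tau\to0$ uniformly in $r>\eta$. For small $s$, the right side is thus at most $\big((k-1)\sigma^2/2+\eta^2\big)/r$. This implies (11). We may also take $s$ so small that $\bar\omega\le\eta$.

The resulting curves converge uniformly, as $\eta\to0$, to (10) with $b_t=0$. The trajectory stays below each of them with probability at least $1-\delta$. By the reverse Fatou lemma, the same holds for the limit. ∎

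For the Euclidean norm, Lemma 1(3) gives
$$
\sigma^2=\lambda_{\max}(\Sigma),\qquad \nu=1+\frac{\operatorname{tr}\Sigma-\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}\le n.
$$
Part (i) therefore equals (3) when $\Sigma=\sigma^2I$, and it can be much smaller for anisotropic noise. In part (ii), the confidence level enters only through a one-dimensional term that does not involve $h$.

## V. Probabilistic Tube for Contractive Systems

When $c<0$, the second term of (10) is large for $t\ll T$. As in [4], we remedy this with a union bound over short windows. We run each martingale from time zero instead of restarting it.

**Theorem 2.** Let Assumption 1 hold with $c<0$, and choose $k$ and $b_t$ as in Theorem 1. For every $\Delta\in(0,T]$ and $\delta,\varepsilon\in(0,1)$, a PT for $\mathfrak S_h$ is
$$
r_{\delta,t}=b_t+\sigma\sqrt{\frac{e^{-2c\Delta}-e^{2ct}}{-2c}\Big(\varepsilon_1k+\varepsilon_2\log\frac{\lceil T/\Delta\rceil}{\delta}\Big)}.\tag{13}
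$$

*Proof.* Let $N=\lceil T/\Delta\rceil$ and $T_j=\min(j\Delta,T)$. Apply Theorem 1 with horizon $T_j$ and level $\delta/N$ for $j=1,\dots,N$. The curve $b_t$ is the same in each application. All $N$ conclusions hold together with probability at least $1-\delta$.

For $t\in[T_{j-1},T_j]$, use the $j$th conclusion. Since $T_j\le t+\Delta$,
$$
e^{2ct}\,\frac{e^{-2cT_j}-1}{-2c}\le\frac{e^{-2c\Delta}-e^{2ct}}{-2c}.
$$
This gives (13). ∎

In the setting of Proposition 1, choice (i) makes (13) strictly smaller than (4) at every time. The sum of two square roots becomes the square root of the sum, and $\lceil T/\Delta\rceil<2T/\Delta$.

## VI. Tightness of the Probabilistic Tubes

Define the *effective horizon* $T_c=\min(T,1/|c|)$, with $T_c=T$ when $c=0$. Set
$$
\Lambda_h=\frac{\sqrt h}{\rho^{-1}(h/T_c)}\quad(h>0),\qquad \Lambda_0=\sigma\sqrt{\frac{(\nu-1)T_c}{2}}.\tag{14}
$$
With $\tau=\rho^{-1}(h/T_c)$ we have $\Lambda_h^2=T_c\,\rho(\tau)/\tau^2$. Hence $\limsup_{h\downarrow0}\Lambda_h=\Lambda_0$.

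Let $r_h^\star$ be the infimum of $\sup_{t\le T}r_{\delta,t}$ over all PTs for $\mathfrak S_h$. Equivalently, it is the infimum of the constant radii that are PTs. It equals $\infty$ if no bounded PT exists.

### A. A Test System

Fix $h>0$ with $L:=1+hc\ge0$, a unit vector $z$, and $\ell_z\in F(z)$. The following autonomous system with additive noise carries the mechanism of (5) to any norm:
$$
dX_t=\frac1h\big(L\|X_t\|z-X_t\big)\,dt+\Sigma^{1/2}dW_t,\qquad X_0=0.\tag{15}
$$
Its noise-free trajectory is zero.

Let $dY_t=-h^{-1}Y_t\,dt+\Sigma^{1/2}dW_t$ with $Y_0=0$. Then $Y_t\sim\mathcal N(0,v_t\Sigma)$, where $v_t=\frac h2(1-e^{-2t/h})$. Define
$$
\Gamma(a,y)=\frac{\|az+y\|-a-\langle\ell_z,y\rangle}{h}.
$$
This function is nonnegative, and it is nonincreasing in $a$.

The solution of (15) is $X_t=a_tz+Y_t$, where $a_0=0$ and
$$
\dot a_t=ca_t+L\,\Gamma(a_t,Y_t)+\frac Lh\langle\ell_z,Y_t\rangle .
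$$
Thus $a_t=D_t+\xi_t$, with
$$
D_t=L\int_0^te^{c(t-u)}\Gamma(a_u,Y_u)\,du,\qquad \xi_t=\frac Lh\int_0^te^{c(t-u)}\langle\ell_z,Y_u\rangle\,du.\tag{16}
$$
The process $e^{-ct}D_t$ is nonnegative and nondecreasing, and $\xi$ is centered. The next lemma is proved in Appendix C.

**Lemma 4.** Every PT for $\mathfrak S_h$ satisfies
$$
r_{\delta,t}\ge\mathbb ED_t-\sigma\sqrt{\frac{\delta}{1-\delta}\cdot\frac{e^{2ct}-1}{2c}},\qquad t\le T.\tag{17}
$$
Moreover, for fixed $R$, the variance of $\int_0^t\Gamma(R,Y_u)\,du$ is at most $4\sigma^2t$.

### B. The Optimal Radius

**Theorem 3.** For every norm on $\mathbb R^n$, $\Sigma\succ0$, $c\in\mathbb R$, $T>0$, $\delta\in(0,\frac14]$ and $0\le h\le T_c/2$,
$$
r_h^\star\asymp e^{c^+T}\left(\Lambda_h+\sigma\sqrt{T_c\log\frac{1+c^-T}{\delta}}\right).\tag{18}
$$
When the right side is finite, this order is attained by Theorem 1 for $c\ge0$ and by Theorem 2 for $c<0$.

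*Proof.*

*1) Upper bound.* Fix $\varepsilon^2=1/2$. If $h>0$, use choice (ii) with $s=h$ and $R=\sqrt{3/2}\,\Lambda_h$. Then $\bar\omega=Rh/T_c$. Since $(e^{ct}-1)/c\le e^{c^+t}T_c$ on $[0,T]$,
$$
b_t\le e^{c^+t}R\,(2+h/T_c)\le4e^{c^+t}\Lambda_h .
$$
If $h=0$ and $\nu<\infty$, use choice (i) and note that $\sigma\sqrt{T_c\lceil\nu\rceil}\le\sqrt2\,\Lambda_0+\sigma\sqrt{2T_c}$. If $h=0$ and $\nu=\infty$, there is nothing to prove.

For $c\ge0$, the fraction in (10) is at most $T_c$. For $c<0$, take $\Delta=T_c$. The first fraction in (13) is then at most $4T_c$, and $\lceil T/\Delta\rceil\le1+c^-T$. This proves the upper bound.

*2) Lower bound from the modulus.* Let $h>0$, so that $L\in[\frac12,\frac32]$. In (15), choose $z$ attaining the maximum in $\rho(\sqrt h/\Lambda_h)$. Put
$$
R=\Lambda_h/2,\qquad J=\int_0^{T_c}\Gamma(R,Y_u)\,du .
$$
For $u\ge T_c/2\ge h$ we have $v_u\ge h/4$, and therefore
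$$
\mathbb E\,\Gamma(R,Y_u)\ge\frac{H_{h/4}(Rz)-R}{h}=\frac Rh\,\rho(\sqrt h/\Lambda_h)=\frac R{T_c}.
$$
Since $\Gamma\ge0$, it follows that $\mathbb EJ\ge\Lambda_h/4$. The variance bound in Lemma 4 gives
$$
\mathbb E\min(R,J/2)\ge\min(R,\mathbb EJ/2)-\tfrac12\mathbb E|J-\mathbb EJ|\ge\frac{\Lambda_h}{8}-\sigma\sqrt{T_c}.\tag{19}
$$

Next we bound $\xi$. The process $\zeta_t=\xi_t+\langle\ell_z,Y_t\rangle$ satisfies
$$
d\zeta_t=c\zeta_t\,dt+\langle\ell_z,\Sigma^{1/2}dW_t\rangle,\qquad \dot\xi_t=(L\zeta_t-\xi_t)/h .
$$
Let $\zeta^*=\max_{t\le T_c}\zeta_t\ge0$. The second equation gives $\xi_t\le\frac32\zeta^*$ on $[0,T_c]$. The process $e^{-ct}\zeta_t$ is a deterministically time-changed Brownian motion, with variance at most $\sigma^2T_ce^{2c^-T_c}$ at time $T_c$. The reflection principle and $|c|T_c\le1$ then give $\mathbb E\zeta^*\le e\,\sigma\sqrt{T_c}$.

There are two cases for each sample path.

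- If $a_t\le R$ throughout $[0,T_c]$, monotonicity of $\Gamma$ gives $eD_{T_c}\ge J/2$.
- Otherwise, $R<a_t\le eD_{T_c}+\frac32\zeta^*$ for some $t\le T_c$.

In both cases $eD_{T_c}+\frac32\zeta^*\ge\min(R,J/2)$. Taking expectations and using (19),
$$
\mathbb ED_{T_c}\ge\frac{\Lambda_h}{22}-2\sigma\sqrt{T_c}.
$$

Apply (17) at $t=T_c$ if $c\le0$, and at $t=T$ if $c>0$. In either case, $\mathbb ED_t\ge e^{c^+T-1}\,\mathbb ED_{T_c}$ and $(e^{2ct}-1)/(2c)\le e^{2c^+T}T_c$. Hence
$$
r_h^\star\ge e^{c^+T}\Big(\frac{\Lambda_h}{60}-2\sigma\sqrt{T_c}\Big).\tag{20}
$$
Because $\mathfrak S_h\subseteq\mathfrak S_0$, taking the upper limit as $h\downarrow0$ proves (20) for $h=0$ as well.

*3) Lower bound from a linear system.* The system $dX_t=cX_t\,dt+\Sigma^{1/2}dW_t$ belongs to $\mathfrak S_h$. Start it at zero, and choose $\ell$ with $\|\ell\|_*\le1$ and $\ell^\top\Sigma\ell=\sigma^2$. Then $\|X_t\|\ge|\langle\ell,X_t\rangle|$.

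If $c\ge0$, observe $\langle\ell,X_t\rangle$ at time $T$ and put $N=1$. If $c<0$, observe it at the times $jT_c$ for $1\le j\le N=\lfloor T/T_c\rfloor$. Given the preceding observations, each one is Gaussian with standard deviation at least $\bar\sigma=e^{c^+T-1}\sigma\sqrt{T_c}$.

Let the constant $r$ be a PT, and let $q$ be the standard normal upper tail at $r/\bar\sigma$. A shift cannot increase the Gaussian mass of a centered interval, so $1-\delta\le(1-2q)^N$. Hence $q\le\delta/N\le1/4$.

On $(0,\frac14]$, the upper $q$-quantile of the standard normal law is at least a universal multiple of $\sqrt{\log(1/q)}$. Also $1+c^-T\le3N$. Thus, for a universal $C$,
$$
r_h^\star\ge C^{-1}e^{c^+T}\sigma\sqrt{T_c\log\frac{1+c^-T}{\delta}}.\tag{21}
$$
The logarithm exceeds one. So (20) and (21) give $e^{c^+T}\Lambda_h\le60(1+2C)\,r_h^\star$, which completes the lower bound. ∎

Taking $h=0$ and using Lemma 1(3) identifies the norms to which the theorem of [4] extends.

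**Corollary 1.** Fix $c$, $T$, $\Sigma\succ0$ and $\delta\le1/4$. The class $\mathfrak S_0$ has a bounded PT if and only if the norm is 2-uniformly smooth.

### C. The Exact Constant for Stiff Systems

**Theorem 4.** Fix the norm, $\Sigma\succ0$, $c$, $T$, $\delta\in(0,1)$ and $t\in(0,T]$. If $r^{(h)}$ is a PT for $\mathfrak S_h$ for each small $h>0$, then
$$
\liminf_{h\downarrow0}\sqrt{2h}\;r^{(h)}_{\delta,t}\ge\kappa\,\frac{e^{ct}-1}{c}.\tag{22}
$$
For the PT of Theorem 1(ii) with $s=h^{1/2}$, $R=h^{-1/4}$ and fixed $\varepsilon$, the limit exists and equals the right side.

*Proof.* In (15), choose $z$ attaining the maximum in Lemma 1(4). For all $a$ and $y$,
$$
\|az+y\|\ge a+\max_{\ell\in F(z)}\langle\ell,y\rangle .
$$
Therefore $\mathbb E\,\Gamma(a_u,Y_u)\ge\kappa\sqrt{v_u}/h$, and (16) gives
$$
\sqrt{2h}\;\mathbb ED_t\ge(1+hc)\,\kappa\int_0^te^{c(t-u)}\sqrt{1-e^{-2u/h}}\,du .
$$
The right side tends to that of (22). The last term in (17) does not depend on $h$, so (22) follows.

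For the stated parameters, $\theta(s)\to1/2$ and $\sqrt{\theta(s)}/R\to0$. Hence $\bar\omega\to\kappa/\sqrt2$ and $\sqrt{2h}\,\bar\omega/s\to\kappa$. The remaining terms of (10) are $O(h^{-1/4})$. ∎

For $\ell_\infty$ on $\mathbb R^2$ with $\Sigma=I$, we have $\kappa=1/\sqrt\pi$. The growth rate $1/\sqrt{2\pi h}$ found in (5) is thus asymptotically the worst possible.

## VII. Applications to Safety Verification

### A. Erosion Depth in the $\ell_p$ Norms

Table I evaluates the quantities above for $\Sigma=I$ and $n\ge2$. The last column is correct up to universal factors, with $0<h\le T_c/2$ unless stated otherwise. The calculations are in Appendix D.

**Table I**

| Norm | $\sigma$ | $\nu$ | $\kappa$ | Order of $\Lambda_h$ |
|---|---|---|---|---|
| $\ell_1$ | $\sqrt n$ | $\infty$ | $(n-1)\sqrt{2/\pi}$ | $nT_c/\sqrt h$ |
| $\ell_p$, $1<p<2$ | $n^{1/p-1/2}$ | $\infty$ | $0$ | $(nT_c)^{1/p}h^{1/2-1/p}$ |
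| $\ell_p$, $2\le p<\infty$ | $1$ | $1+(p-1)(n-1)n^{2/p-1}$ | $0$ | $n^{1/p}\sqrt{pT_c}$ at $h=0$ |
| $\ell_\infty$ | $1$ | $\infty$ | $\mathbb E\max_iG_i$ | $T_c\sqrt{(\log n)/h}$ |

### B. Coordinatewise Safety Constraints

A change of norm can also help systems that already satisfy the hypothesis of [4].

**Proposition 2.** Let $n\ge3$ and $gg^\top\preceq\sigma^2I$. Suppose the matrix measures of $D_xf$ in both $\ell_2$ and $\ell_\infty$ are at most $c$. Then (10), and (13) if $c<0$, bound $\|X_t-x_t\|_\infty$ on $[0,T]$ with probability at least $1-\delta$, with $b_t=0$ and an integer $k\le2e\log n$.

*Proof.* Let $A$ be any Jacobian of $f$. The Riesz–Thorin theorem gives $\|e^{tA}\|_p\le e^{ct}$ for $2\le p\le\infty$ and $t\ge0$. So the $\ell_p$ matrix measure of $A$ is at most $c$.

Take $p=2\log n$. By Table I, $\nu\le1+e(2\log n-1)$, and hence $\lceil\nu\rceil\le2e\log n$. Apply choice (i) in $\ell_p$ and use $\|\cdot\|_\infty\le\|\cdot\|_p$. ∎

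For such systems, the erosion of a box grows like $\sqrt{\log n}$ rather than $\sqrt n$, regardless of stiffness.

## VIII. Numerical Examples

The values in this section are evaluations of (13). Consider the network
$$
dX_t=\big(-X_t+B\tanh(X_t)+d_t\big)\,dt+\sigma\,dW_t,\qquad\|B\|_\infty\le\tfrac12,
$$
with $n=10^4$, $T=100$ and $\delta=10^{-3}$. Assumption 1 holds in $\ell_\infty$ with $h=1$ and $c=-1/2$. We use $\Delta=0.1$.

### A. Directed Coupling

Take choice (ii) with $R=0$, $s=1$ and $\varepsilon^2=0.95$. Since $\gamma\le\sigma\sqrt{2\log(2n)}$, we get $b_t\le16.4\sigma$. The second term of (13) is at most $6\sigma$. With probability at least $0.999$, every coordinate therefore stays within $22.4\sigma$ of its noise-free value over the whole horizon.

The Euclidean matrix measure can be large in this class. If the first column of $B$ has all entries $1/2$ and the other columns vanish, it equals $24.25$ at the origin. The radius (3) then grows at least like $e^{24.25t}$.

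### B. Symmetric Coupling

If $B$ is symmetric, then $\|B\|_2\le1/2$, and Proposition 1 applies with $c=-1/2$. Both (3) and (4) exceed $99\sigma$ at $t=T$ for every choice of their parameters.

The proof of Proposition 2 gives $k=49$. With $\varepsilon^2=0.6$, the coordinatewise radius is at most $11.6\sigma$ at all times.

## IX. Conclusion

We extended the continuous-time probabilistic tube of [4] from the Euclidean norm to arbitrary norms. The matrix measure alone suffices exactly for 2-uniformly smooth norms. For other norms stiffness matters, and the Gaussian modulus of smoothness determines its effect. This holds up to universal constants in the range of Theorem 3, and with the exact leading constant for norms with corners as $h\to0$.

The optimality statements concern the classes $\mathfrak S_h$, so an individual system may admit a smaller tube. Discrete-time systems with general sub-Gaussian noise are not treated here.

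## Appendix

### A. Proof of Lemma 1

For a unit vector $z$, let $\psi_z(y)=\frac12(\|z+y\|+\|z-y\|)-1$. This function is convex, and
$$
\max(0,\|y\|-1)\le\psi_z(y)\le\|y\|.
$$
By symmetry of $G$, $\rho(\tau)=\max_z\mathbb E\psi_z(\tau G)$.

1\) It follows that $\rho$ is convex, vanishes only at $0$, and satisfies $\rho(\tau)\le\gamma\tau$. So it is an increasing bijection and $\rho(\tau)/\tau$ is nondecreasing. These facts give the monotonicity of $\omega$, including at $R=0$.

2\) The lower bound is Jensen's inequality. If $\|x\|\ge R$, then
$$
H_\theta(x)-\|x\|\le\omega(\|x\|,\theta)\le\omega(R,\theta).
$$
On the ball of radius $R$, the convex function $H_\theta$ is bounded by its maximum on the sphere, which is $R+\omega(R,\theta)$.

3\) If $\psi_z(y)\le C\|y\|^2$ for all $z$ and $y$, then $\rho(\tau)\le C\tau^2\,\mathbb E\|G\|^2$, so $\nu<\infty$.

Conversely, suppose $\nu<\infty$. Together with $\rho(\tau)\le\gamma\tau$, this gives $\rho(\tau)\le C\tau^2$ for all $\tau$. Let $\|y\|=1$. By convexity, $\psi_z(\tau y)$ is at most the average of $\psi_z(\tau w)$ over the unit ball centered at $y$. The density of $G$ is bounded below on the ball of radius $2$, and $\psi_z\ge0$. Hence
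$$
\psi_z(\tau y)\le C'\,\mathbb E\psi_z(\tau G)\le CC'\tau^2,
$$
with $C'$ independent of $z,y,\tau$. This is 2-uniform smoothness.

For a $C^2$ norm, Taylor's formula gives $\mathbb E\psi_z(\tau G)=\frac{\tau^2}2\operatorname{tr}(\Sigma\nabla^2\|z\|)+o(\tau^2)$ uniformly on the unit sphere. This gives the formula for $\nu$.

4\) The function $w_\tau(z)=(\mathbb E\|z+\tau G\|-1)/\tau$ is continuous in $z$. As $\tau\downarrow0$, it decreases to the mean directional derivative
$$
w(z)=\mathbb E\max_{\ell\in F(z)}\langle\ell,G\rangle .
$$
Hence $w(z)\le\kappa$. The sets of unit vectors with $w_\tau(z)\ge\kappa$ are nonempty, compact and nested. A point in their intersection has $w(z)=\kappa$. Finally, since $\Sigma\succ0$, $w(z)>0$ exactly when $F(z)$ has more than one point. ∎

### B. Proof of Lemma 3

Let $\phi(u)=\mathbb E\,e^{u\ell_1}$, where $\ell$ is uniform on the Euclidean unit sphere of $\mathbb R^k$. This function is even and convex, with $\phi(0)=1$. The function $x\mapsto\phi(\|x\|_2)=\mathbb E\,e^{\langle\ell,x\rangle}$ equals its own Laplacian, so
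$$
\phi''(u)+\frac{k-1}{u}\,\phi'(u)=\phi(u),\qquad u>0 .
$$
We use [6, Lemma 2.1], which states that $\phi(u)\ge(1-\varepsilon^2)^{k/2}e^{\varepsilon u}$ for all $u\ge0$ and $\varepsilon\in(0,1)$.

Put $\tilde U_t=e^{-ct}U_t$ and $\sigma_t=e^{-ct}\sigma$. The quadratic variation rate of $\tilde U$ is at most $\sigma_t^2$. When $\tilde U_t>0$, its drift is at most $(k-1)\sigma_t^2/(2\tilde U_t)$.

For $\lambda>0$, the function $u\mapsto\phi(\lambda u^+)$ has a locally Lipschitz derivative. Itô's formula applies to it by the Itô–Tanaka and occupation formulas [21, Ch. VI]. Since $\phi',\phi''\ge0$ on $(0,\infty)$, the drift of $\phi(\lambda\tilde U_t^+)$ is at most $\frac12\lambda^2\sigma_t^2\,\phi(\lambda\tilde U_t^+)$. Thus
$$
\exp\Big(-\frac{\lambda^2}2\int_0^t\sigma_u^2\,du\Big)\,\phi(\lambda\tilde U_t^+)
$$
is a nonnegative supermartingale starting from $1$.

Let $v=\int_0^T\sigma_u^2\,du=\sigma^2(1-e^{-2cT})/(2c)$. The maximal inequality gives
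$$
\mathbb P\Big(\max_{t\le T}\tilde U_t>r\Big)\le(1-\varepsilon^2)^{-k/2}\,e^{\lambda^2v/2-\varepsilon\lambda r}.
$$
Choose $\lambda=\varepsilon r/v$ and $r^2=v(\varepsilon_1k+\varepsilon_2\log(1/\delta))$. The right side then equals $\delta$. ∎

### C. Proof of Lemma 4

The drift in (15) is not $C^1$, so we first approximate it. Replace $\|x\|$ there by $H_\eta(x)-H_\eta(0)$. The new drift $f_\eta$ is smooth, vanishes at $0$, and satisfies
$$
\|I+hDf_\eta\|=L\,\|z\,\nabla H_\eta^\top\|\le L .
$$
The modified system therefore belongs to $\mathfrak S_h$. The two drifts differ by at most $L\gamma\sqrt\eta/h$, so by Gronwall's inequality the solutions converge uniformly on $[0,T]$ as $\eta\to0$. Every PT for $\mathfrak S_h$ is consequently valid for (15).

We use the Gaussian Poincaré inequality [22] in the following form. Suppose that adding $\int_0^\cdot w_u\,du$ to $W$ changes a measurable functional by at most $C\|w\|_{L^2}$, for every $w\in L^2$. Then the functional has variance at most $C^2$.

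Under such a shift, let $X'$ and $Y'$ be the new solutions. Then
$$
\|X'_t-X_t\|\le\int_0^te^{-(t-u)/h}\Big(\frac Lh\|X'_u-X_u\|+\sigma\|w_u\|_2\Big)\,du .
$$
Since $(L-1)/h=c$, Gronwall's inequality gives $\|X'_t-X_t\|\le\sigma\int_0^te^{c(t-u)}\|w_u\|_2\,du$. Hence
$$
\operatorname{Var}\|X_t\|\le\sigma^2\,\frac{e^{2ct}-1}{2c}.
$$
Also $\mathbb E\|X_t\|\ge\mathbb E\langle\ell_z,X_t\rangle=\mathbb ED_t$. Since $\mathbb P(\|X_t\|\le r_{\delta,t})\ge1-\delta$, Cantelli's inequality yields (17).

Similarly, $\int_0^t\|Y'_u-Y_u\|\,du\le h\sigma\sqrt t\,\|w\|_{L^2}$. The function $\Gamma(R,\cdot)$ is $(2/h)$-Lipschitz, which gives the second variance bound. ∎

### D. Calculations for Table I

The values of $\sigma$ are the norms of the identity map from $\ell_2$ to $\ell_p$. The values of $\kappa$ follow from Lemma 1(4). The maximum there is attained at a coordinate vector for $\ell_1$, and at $(1,\dots,1)$ for $\ell_\infty$.

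*Case $1\le p<2$.* The inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ gives $\mathbb E\|z+\tau G\|_p^p\le1+n\tau^p$. Hence $\rho(\tau)\le n\tau^p$.

For a coordinate vector $z$, Jensen's inequality applied to the vector of absolute values gives
$$
(1+\rho(\tau))^p\ge1+(n-1)\big(\tau\sqrt{2/\pi}\big)^p\ge1+n\tau^p/\pi .
$$
When $\rho(\tau)\le1/2$, the left side is at most $1+\frac52\rho(\tau)$. In this range $n\tau^p/8\le\rho(\tau)\le n\tau^p$. This shows $\nu=\infty$, and (14) gives the stated order of $\Lambda_h$.

*Case $2\le p<\infty$.* On the unit sphere, with $y_i=|z_i|^p$,
$$
\operatorname{tr}\nabla^2\|z\|_p=(p-1)\sum_{i=1}^n\big(y_i^{1-2/p}-y_i^{2-2/p}\big),
$$
where $y_i^0=1$. This is a symmetric concave function on the simplex, so it is largest at $y_i=1/n$. Lemma 1(3) gives $\nu$, and (14) gives $\Lambda_0$.

*Case $p=\infty$.* Here $\kappa\tau\le\rho(\tau)\le\gamma\tau$. Both $\kappa=\mathbb E\max_iG_i$ and $\gamma=\mathbb E\max_i|G_i|$ are of order $\sqrt{\log n}$, and (14) gives the last entry. ∎
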